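# A Short Proof of Kamihigashi's Theorem on the Bellman Equation of Deterministic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the Bellman operator $B$ of a deterministic dynamic program maps an order interval of functions into itself, and that the endpoints of the interval satisfy transversality-like conditions. Kamihigashi (2014a) showed that the value function $v^*$ is then the only fixed point of $B$ in the interval, and that value iteration from the lower endpoint converges to it pointwise. We give a short, self-contained proof under the same hypotheses. If $w$ is the limit of an increasing sequence of iterates in the interval, we show that $v^*\le w\le Bw\le v^*$. Existence, uniqueness, and convergence all follow from this one cycle of inequalities. The proof uses no fixed point theorem, no continuity property of $B$, and no principle of optimality.

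*Keywords:* Dynamic programming, Bellman operator, value iteration, transversality condition.

*JEL Classification:* C61

## 1 Introduction

Economists usually solve a dynamic optimization problem by solving its Bellman equation, so they need to know that a solution exists, that it is the value function, and that it can be computed. The standard theory (Stokey and Lucas, 1989) answers these questions through continuity and contraction arguments. Kamihigashi (2014a) answered them for deterministic problems without topology. His theorem requires an order interval of functions that the Bellman operator maps into itself, and one transversality-like condition at each endpoint.

The original proof obtains a fixed point from the Knaster-Tarski theorem and identifies it by means of three lemmas; see Kamihigashi (2014b) for an exposition. Kamihigashi, Reffett, and Yao (2015) gave a simpler proof based on Kleene's fixed point theorem, and theirs is the simplest earlier proof that we know of. Both approaches first produce a fixed point and then show that it is the value function.

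The purpose of this paper is to show that the first of these two stages can be removed. Under Kamihigashi's hypotheses, let $w$ be the limit of value iteration started from any function in the interval that $B$ maps upward. We prove that

$$v^*\le w\le Bw\le v^*. \tag{1.1}$$

Starting from the lower endpoint gives existence and convergence. Starting from a fixed point gives uniqueness.

To see why no fixed point theorem is needed, note that each of the classical arguments comparing a fixed point with $v^*$ uses only half of the Bellman equation. One half, $w\le Bw$, follows from monotonicity, and it suffices to show that $Bw\le v^*$. The other half, $Bw\le w$, is the one for which Kleene's theorem needs continuity. We never have to prove it directly, because the inequality $v^*\le w$ can be obtained from the iterates themselves.

The individual steps have classical sources. The outer inequalities in (1.1) adapt the two halves of Stokey and Lucas (1989, Theorem 4.3), and applying the operator once more to close a chain of inequalities goes back to Tarski (1955). Our contribution is the arrangement (1.1) and the derivation of both outer inequalities from a single identity. We discuss these and other antecedents in Subsection 3.2.

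Section 2 sets out the model and states the results, whose complete proofs are in the Appendix. Section 3 recovers two companion results and compares our proof with earlier ones. Section 4 gives examples showing why its two substantive steps are needed. Section 5 concludes.

## 2 Main Results

We work in the framework of Kamihigashi (2014a).[^1] The data are a set $X$, a nonempty-valued correspondence $\Gamma$ from $X$ to itself, a return function $u$ from the graph of $\Gamma$ to $[-\infty,\infty)$, and a discount factor $\beta\ge0$.[^2]

A finite or infinite sequence $x_0,x_1,\dots$ is *feasible* if each term after the first satisfies $x_{t+1}\in\Gamma(x_t)$. Let $\Pi$ be the set of infinite feasible sequences, which we call paths. Fix $\mathrm L\in\{\liminf,\limsup\}$. Along a path, write

$$S_n=\sum_{t=0}^{n-1}\beta^tu(x_t,x_{t+1}),\qquad S(x_0,x_1,\dots)=\mathop{\mathrm L}_{n\uparrow\infty}S_n, \tag{2.1}$$

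with $S_0=0$. Let $\Pi^0$ be the set of paths with $S>-\infty$. The value function $v^*:X\to[-\infty,\infty]$ is

$$v^*(x)=\sup\{S(x_0,x_1,\dots):\{x_t\}_{t=0}^\infty\in\Pi,\ x_0=x\}. \tag{2.2}$$

Let $V$ consist of all functions $f:X\to[-\infty,\infty)$. For $f\in V$, the Bellman operator is given by

$$(Bf)(x)=\sup_{y\in\Gamma(x)}\{u(x,y)+\beta f(y)\}. \tag{2.3}$$

Functions are ordered pointwise, and $[f,g]=\{h\in V:f\le h\le g\}$. By (2.3), $B$ is monotone: $f\le g$ implies $Bf\le Bg$.

**Theorem 2.1** (Kamihigashi, 2014a, Theorem 2.1)**.** *Let $\underline v,\overline v\in V$ satisfy*

$$\underline v\le\overline v,\qquad \underline v\le B\underline v,\qquad B\overline v\le\overline v, \tag{2.4}$$

$$\liminf_{t\uparrow\infty}\beta^t\underline v(x_t)\ge0\quad\text{for every path in }\Pi^0, \tag{2.5}$$

$$\limsup_{t\uparrow\infty}\beta^t\overline v(x_t)\le0\quad\text{for every path in }\Pi. \tag{2.6}$$

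*Then:*

(a) *$B$ has exactly one fixed point in $[\underline v,\overline v]$.*

(b) *That fixed point is $v^*$.*

(c) *$B^n\underline v$ increases pointwise to $v^*$ as $n\uparrow\infty$.*

We obtain the theorem by applying the following result twice.

**Proposition 2.1.** *Let $\underline v,\overline v\in V$ satisfy (2.4)–(2.6), and let $v\in[\underline v,\overline v]$ satisfy $v\le Bv$. Then $B^nv$ increases pointwise to some $w\in[\underline v,\overline v]$, and*

$$v^*\le w\le Bw\le v^*. \tag{2.7}$$

The first inequality in (2.7) comes from (2.5), the second from monotonicity, and the third from (2.6). We do not assume that $\beta<1$, that any supremum is attained, or that $v^*\in V$.

## 3 Corollaries

### 3.1 One-Sided Results

Since the outer inequalities in (2.7) use different hypotheses, each gives a result of its own. We recover in this way Proposition 2.1 and Theorem 2.2 of Kamihigashi (2014a). For these we do need the principle of optimality, whose standard proof we include. Nothing in this subsection is used to prove Theorem 2.1.

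**Lemma 3.1.** *Suppose that $v^*\in V$. Then $Bv^*=v^*$.*

*Proof.* Along any path, $S(x_1,x_2,\dots)\le v^*(x_1)<\infty$. Splitting the first term off the partial sums therefore gives
$$S(x_0,x_1,\dots)=u(x_0,x_1)+\beta S(x_1,x_2,\dots).$$
Take the supremum over feasible $x_2,x_3,\dots$, and then over $x_1\in\Gamma(x_0)$. □

**Corollary 3.1.** *Let $\overline v\in V$ satisfy (2.6) and $v^*\le\overline v$. Then $v^*$ is the largest fixed point of $B$ below $\overline v$.*

*Proof.* By Lemma 3.1, $v^*$ is a fixed point. Step 3 in the Appendix uses only (2.6) and $w\le Bw\le\overline v$. It thus shows that every fixed point $w\le\overline v$ satisfies $w\le v^*$. □

**Corollary 3.2.** *Suppose that $v^*\in V$. Let $\underline v\in V$ satisfy (2.5), $\underline v\le B\underline v$, and $\underline v\le v^*$. Then $B^n\underline v$ increases pointwise to $v^*$, and $v^*$ is the smallest fixed point of $B$ in $V$ above $\underline v$.*

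*Proof.* By Lemma 3.1, (2.4) holds with $\overline v=v^*$, so $B^n\underline v$ increases to some $w\le v^*$. Step 1 in the Appendix, which does not use (2.6), gives $v^*\le w$. Any fixed point above $\underline v$ dominates every $B^n\underline v$, and hence dominates $w=v^*$. □

### 3.2 Comparison with Earlier Proofs

Kamihigashi (2014a) starts from a fixed point supplied by the Knaster-Tarski theorem. His Lemma A.1 bounds it by $v^*$, using a path chosen with a summable sequence of errors. His Lemma A.2 expresses the iterates as values of finite-horizon problems. His Lemma A.3 interchanges two suprema in this expression to show that the limit of the iterates dominates $v^*$.

The route through Kleene's theorem is shorter. In the most economical form that we can give it, it has four parts:[^3]

I. By interchanging two suprema, show that $B$ commutes with limits of increasing sequences in $[\underline v,\overline v]$.

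II. Deduce from Kleene's theorem that $\lim_n B^n\underline v$ is a fixed point.

III. Use (2.5) to show that every fixed point in the interval dominates $v^*$.

IV. Use (2.6) to show that every fixed point in the interval is dominated by $v^*$.

Our Step 1 is the telescoping argument of III, applied to the iterates rather than to a fixed point. Our Step 3 does the work of IV, but assumes only $w\le Bw$. Neither step becomes longer through this change, and I and II are replaced by the one-line Step 2.

| Ingredient | Original proof | Kleene route | This paper |
|---|---|---|---|
| Fixed point theorem | Knaster-Tarski | Kleene | none |
| Continuity of $B$ along increasing sequences | no | yes | no |
| Exact finite-horizon formula for $B^nv$ | yes | no | no |
| Interchange of suprema | yes | yes | no |
| One path argument for each of (2.5), (2.6) | yes | yes | yes |

There is a second, smaller saving. Step 3 keeps one strict inequality alive along the path, which removes both the sequence of errors in the original Lemma A.1 and its separate treatment of the value $-\infty$. This is a familiar device in analysis, and it could be used in the earlier proofs as well.

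Several other results are close to parts of our argument. Step 1 retains the easy direction of Kamihigashi's Lemmas A.2 and A.3, and Bertsekas (2017, Proposition 3.1(a)) gives an abstract bound of the same type. Kamihigashi (2014a) credits the use of $\Pi^0$ in (2.5) to Le Van and Morhaim (2002). For nonpositive returns, it is classical that $w\le Bw$ and $w\le0$ imply $w\le v^*$; see Strauch (1966) and Bertsekas and Shreve (1978, Chapter 5). Kamihigashi and Yao (2016) extend the monotone convergence result of Corollary 3.2, assuming that the initial function is dominated by $v^*$.

Closest in spirit is Peng, Stachurski, and Yang (2026, Theorem 3.3). They too show, by a comparison argument and without order continuity, that a monotone limit of iterates is a fixed point. Their result requires that greedy policies exist and that every policy operator be globally stable. Neither condition is assumed in Theorem 2.1.

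## 4 Examples

### 4.1 Failure of the Outer Inequalities

Let $X$ be a single point, $u=0$, and $\beta=1$. Then $B$ is the identity and $v^*=0$.

If $\underline v=\overline v=-1$, every hypothesis except (2.5) holds, and $w=-1<v^*$. If $\underline v=\overline v=1$, every hypothesis except (2.6) holds, and $Bw=1>v^*$. Any proof must therefore use both conditions. Ours uses each of them once.

### 4.2 The Need for a Recursive Choice

Let $X$ and the nonempty-valued correspondence $\Gamma$ be arbitrary. Take $u=0$, $\beta=1$, and $\underline v=\overline v=0$, so that (2.4)–(2.6) hold. Theorem 2.1 gives $v^*=0$. Since $\sup\emptyset=-\infty$, there must be a path from every state.

This assertion, for all $X$ and $\Gamma$, is the axiom of dependent choice. Hence no proof of Theorem 2.1 can avoid a choice principle at least this strong. Ours uses dependent choice once, in Step 3, and no other form of choice.

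## 5 Concluding Remarks

We have proved Kamihigashi's theorem, under its original hypotheses, by placing the limit of value iteration in a cycle of three inequalities that begins and ends with the value function. What remains of the earlier proofs is the monotonicity of the Bellman operator and one path argument for each transversality-like condition. The fixed point property is a consequence of the cycle and needs no argument of its own.

Our proof concerns deterministic problems and increasing sequences of iterates. It says nothing about iteration from the upper endpoint, which need not converge to the value function (Kamihigashi, 2014a, Subsection 4.3).

## Appendix A Proofs

### A.1 Proof of Proposition 2.1

By monotonicity and (2.4), $B$ maps $[\underline v,\overline v]$ into itself. Since $v\le Bv$, the iterates $B^nv$ increase to a limit $w$ in this interval.

For $f\in V$ and feasible $x_0,\dots,x_n$, put

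$$R_n(f)=S_n+\beta^nf(x_n). \tag{A.1}$$

This is nondecreasing in $f$, and $R_0(f)=f(x_0)$. Whenever $f,Bf\in V$, multiplying (2.3) at $x_n$ by $\beta^n$ and adding $S_n$ gives

$$R_n(Bf)=\sup_{x_{n+1}\in\Gamma(x_n)}R_{n+1}(f). \tag{A.2}$$

No term here equals $+\infty$, so all sums are well defined.

**Step 1: $v^*\le w$.** Along any path in $\Pi^0$, repeated use of (A.2) gives

$$S_n+\beta^n\underline v(x_n)\le R_n(v)\le R_{n-1}(Bv)\le\dots\le R_0(B^nv)\le w(x_0). \tag{A.3}$$

By (2.5), for each $\epsilon>0$ we have $S_n\le w(x_0)+\epsilon$ for all large $n$. Hence $S\le w(x_0)$. The same holds outside $\Pi^0$, where $S=-\infty$. Thus $v^*\le w$.

**Step 2: $w\le Bw$.** Since $B^nv\le w$, we have $B^{n+1}v\le Bw$; let $n\uparrow\infty$.

**Step 3: $Bw\le v^*$.** Let $x_0\in X$, and let $c$ be any real number with $c<(Bw)(x_0)=R_0(Bw)$. Whenever $c<R_n(Bw)$, (A.2) provides $x_{n+1}\in\Gamma(x_n)$ with $c<R_{n+1}(w)\le R_{n+1}(Bw)$, where the last inequality is Step 2. We thus obtain recursively a path from $x_0$ along which

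$$c<R_n(Bw)\le S_n+\beta^n\overline v(x_n)\quad\text{for all }n. \tag{A.4}$$

By (2.6), for each $\epsilon>0$ we have $S_n\ge c-\epsilon$ for all large $n$. Hence $c\le S\le v^*(x_0)$. As this holds for every real $c<(Bw)(x_0)$, we have $Bw\le v^*$. □

### A.2 Proof of Theorem 2.1

Proposition 2.1 with $v=\underline v$ shows that $B^n\underline v$ increases to $v^*$, and that $v^*$ is a fixed point of $B$ in $[\underline v,\overline v]$. If $v$ is any fixed point in the interval, its iterates are constant, so the same proposition gives $v=w=v^*$. □

## References

Bertsekas, D.P., 2017, Regular policies in abstract dynamic programming, SIAM Journal on Optimization 27, 1694–1727 (numbering as in arXiv:1609.03115).

Bertsekas, D.P., Shreve, S.E., 1978, Stochastic Optimal Control: The Discrete Time Case, Academic Press, New York.

Kamihigashi, T., 2014a, Elementary results on solutions to the Bellman equation of dynamic programming: existence, uniqueness, and convergence, Economic Theory 56, 251–273.

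Kamihigashi, T., 2014b, An order-theoretic approach to dynamic programming: an exposition, Economic Theory Bulletin 2, 13–21.

Kamihigashi, T., Reffett, K., Yao, M., 2015, An application of Kleene's fixed point theorem to dynamic programming, International Journal of Economic Theory 11, 429–434.

Kamihigashi, T., Yao, M., 2016, Infinite-horizon deterministic dynamic programming in discrete time: a monotone convergence principle and a penalty method, RIEB Discussion Paper No. 2016-05, Kobe University.

Le Van, C., Morhaim, L., 2002, Optimal growth models with bounded or unbounded returns: a unifying approach, Journal of Economic Theory 105, 158–187.

Peng, C., Stachurski, J., Yang, J., 2026, Dynamic programming without contractivity, arXiv:2606.12777.

Stokey, N., Lucas, R.E., Jr., 1989, Recursive Methods in Economic Dynamics, Harvard University Press, Cambridge, MA.

Strauch, R.E., 1966, Negative dynamic programming, Annals of Mathematical Statistics 37, 871–890.

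Tarski, A., 1955, A lattice-theoretical fixpoint theorem and its applications, Pacific Journal of Mathematics 5, 285–309.

[^1]: We cite results from that paper by their numbers in the version of October 15, 2013. Our (2.4)–(2.6) are its conditions (2.13)–(2.17).

[^2]: We set $\sup\emptyset=-\infty$ and $\beta^0=1$. The product $0\cdot(-\infty)$ arises only if $\beta=0$. It may be taken to be either $0$ or $-\infty$, since (A.2), and with it the whole proof, holds under both conventions.

[^3]: Our account of Kamihigashi, Reffett, and Yao (2015) rests on the abstract of its discussion-paper version and on the standard form of Kleene's theorem; we have not checked its full text. Parts I–IV are our reconstruction of that route.
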